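# The Approximate Capacity Region of Two-Receiver Additive Linear Operator Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Packet errors in random linear network coding can be modelled by adding, to an $l\times w$ data matrix over $\mathbb F_q$, a noise matrix that is uniform given its rank. Pang and Honold asked for the capacity region of additive linear operator broadcast channels. We treat two receivers with arbitrary rank distributions, degraded or not, with common and private messages. The capacity region is within $O(1)$ bits of an explicit polytope if the receivers know their noise ranks, and within $O(\log(1+\min\{l,w\}))$ bits otherwise. The constants are absolute, whereas rates can be as large as $lw\log q$. For $K$ receivers with private messages and stochastically ordered ranks, a corresponding result holds with an additional gap $O(K)$. The main tool is an entropy inequality for rank-metric noise: for every input distribution, mutual information is, up to an absolute constant, a concave function of channel capacity.

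## I. Introduction

Under random linear network coding [1], a single corrupted packet can contaminate a whole generation, yet it changes the received data only by a matrix of rank one. Kötter and Kschischang [2] accordingly described such networks by *linear operator channels* (LOCs), which delete dimensions from a subspace and insert spurious ones. The point-to-point capacity with random deletions was computed in [3]. Montanari and Urbanke [4], Silva et al. [5] and Blackburn and Claridge [6] studied random additive errors.

We write $V=\mathbb F_q^m$ for the ambient space, fix $0<l<m$ and put $w=m-l$. Random variables are set in sans-serif type, and logarithms are binary. **All constants implied by $O(\cdot)$ are absolute.** They do not depend on $q,l,m$, the block length, or any probability distribution.

**Definition 1.** An *additive LOC* is a memoryless channel $\mathsf Y=\mathsf X+\mathsf Z$ on $\mathbb F_q^{l\times w}$, where $\mathsf Z$ is independent of $\mathsf X$ and uniform given its rank. The rank distribution is arbitrary. We write $\mathsf Z_t$ for a uniform matrix of rank $t$.

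For fixed rank $t$ this is the additive matrix channel of [4], [5], whose capacity is $(l-t)(w-t)\log q+O(1)$.

Pang and Honold [7] introduced linear operator broadcast channels (LOBCs) to model receivers of unequal quality. They characterized degradation in the constant-dimension multiplicative case and showed that time sharing can be suboptimal. They left open the capacity region of additive and more general LOBCs, suggesting by analogy with binary symmetric channels that its boundary is generically strictly concave.

For background on broadcast channels see [8]. The general theory does not settle this question. Marton's inner bound [9] is not always tight [10], and the recent characterization in [11] needs auxiliary alphabets of unbounded size. The closest explicit results we know concern layered erasure channels [12], channels with two state components [13], and certain products and sums of channels [14], [15]. None of them treats rank-metric noise.

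Section II places additive LOBCs in a class that also contains subspace channels with errors. We then answer two questions. First, how can the information carried by a code vary with the noise rank? Section III shows that for every random matrix $\mathsf X$ there is a random variable $\Theta\ge0$ such that, for all $t$,
$$I(\mathsf X;\mathsf X+\mathsf Z_t)=\mathbb E\min\{\Theta,(l-t)(w-t)\log q\}+O(1).\tag{1}$$
Thus every code behaves like a mixture of random codes of various rates. This plays the role that Mrs. Gerber's lemma [16] plays for binary symmetric channels.

Second, which rates can be broadcast? Section IV determines the region, up to the gaps stated in the abstract, for two arbitrary receivers and for $K$ ordered ones. With fixed ranks, time sharing is optimal up to $O(K)$ bits. With random ranks, both time sharing and superposition coding can lose a constant fraction of the rate. Section V lists open problems, and the proofs are collected in the appendix (Section VI).

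## II. Linear Operator Broadcast Channels with Errors

### A. Types

Let $X,Y\subseteq V$ be subspaces with $\dim X=l$. The *type* of $Y$ relative to $X$ is
$$\tau=(s,r)=\bigl(\dim(X\cap Y),\ m-\dim(X+Y)\bigr).$$
It records $l-s$ deletions and $w-r$ insertions, so that $\dim Y=s+w-r$. Its *weight* is $c(\tau)=sr\log q$. Types are ordered componentwise.

Two subspaces are *transversal* if their intersection is zero or their sum is the ambient space. We fix either $\Omega=V$ (the *subspace model*) or $\Omega=0\oplus\mathbb F_q^w$ (the *matrix model*). A subspace is *admissible* if it is transversal to $\Omega$.

**Definition 2.** The *LOC of type $\tau$* takes an admissible $l$-dimensional subspace $\mathsf X$ and returns a uniformly chosen admissible subspace $\mathsf Y(\tau)$ of type $\tau$ relative to $\mathsf X$. For a *LOC of random type $\mathsf T$*, the type is drawn afresh at each use, independently of the input. The receiver is *informed* if it also observes $\mathsf T$.

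The LOC of type $\tau$ has capacity $c(\tau)+O(1)$, attained by the uniform input (Appendix A).

In the subspace model every subspace is admissible. In the matrix model the inputs are the row spaces of the matrices $(I\mid M)$ with $M\in\mathbb F_q^{l\times w}$. Two of these have relative type $(l-t,w-t)$ exactly when the matrices differ by rank $t$. Hence Definition 1 is a special case of Definition 2.

### B. Collinear LOBCs

A *line* $\Lambda$ is a totally ordered set of types lying on a straight line in the plane.

**Definition 3.** A LOBC is *collinear* if its subchannels are LOCs whose random types $\mathsf T_1,\dots,\mathsf T_K$ take values in one line $\Lambda$.

The line $\{(l-t,w-t)\}$ gives all additive LOBCs and their dimension-preserving subspace versions. The line $s=l$ gives channels that only insert dimensions, and $r=w$ gives the multiplicative channels of [7].

Codes and capacity regions are defined as usual [8], with rates in bits per channel use and vanishing average error probability. Only the marginal subchannels matter. Two regions are *within $\kappa$ bits* if, for every point $(R_k)$ of either one, the point $(\max\{R_k-\kappa,0\})$ lies in the other.

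Put $\mathcal S=c(\Lambda)\cup\{0\}$. A *profile* is a function on $\mathcal S$ that vanishes at $0$ and whose piecewise linear interpolation is concave with slopes in $[0,1]$. Equivalently, it has the form $\theta\mapsto\mathbb E\min\{\theta,\Theta\}$ for an $\mathcal S$-valued $\Theta$, whose tail probabilities are the slopes. Receiver $k$ has the profile and mean weight
$$A_k(\theta)=\mathbb E\min\{\theta,c(\mathsf T_k)\},\qquad C_k=\mathbb E\,c(\mathsf T_k).$$

Let $\nu=0$ if the receivers are informed. Otherwise let
$$\nu=\max_k H(\mathsf T_k\mid\dim\mathsf Y_k)\le\log(1+\min\{l,w\}).$$
Withholding $\mathsf T_k$ reduces a single-letter mutual information with the output of receiver $k$ by at most $\nu$.

## III. Concavity Theorem for LOCs

We need two lemmas. The first is a subspace version of Han's inequality [17]. Entropies of randomly ordered tuples have been used in a similar way for shadow problems [18]. Here the admissibility constraint breaks exchangeability, so an additional argument is needed.

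**Lemma 1.** *Let $\mathsf N\subseteq\mathsf Y$ be random admissible subspaces of fixed dimensions, let $d=\dim\mathsf Y/\mathsf N$, and let $\mathsf S$ be any further random variable. Given $(\mathsf S,\mathsf N,\mathsf Y)$, let $\mathsf Y^{(k)}$ be uniform among the admissible intermediate subspaces of dimension $\dim\mathsf N+k$. Then there is a concave sequence $\eta_0=0,\eta_1,\dots,\eta_d$ with*
$$0\le I(\mathsf Y;\mathsf Y^{(k)}\mid\mathsf N,\mathsf S)-\eta_k\le2\qquad(0\le k\le d).$$

*Proof:* See Appendix B.

**Lemma 2.** *For any input distribution put $F(s,r)=I(\mathsf X;\mathsf Y(s,r))$, and let $(s',r')\le(s,r)$. The following hold, also with the two coordinates interchanged.*

*(i) $F(\cdot,r)$ is within $O(1)$ of a concave sequence vanishing at $0$.*

*(ii) $-O(1)\le F(s,r)-F(s',r)\le(s-s')r\log q+O(1)$.*

*(iii) If $s>0$, then*
$$F(s',r)-F(s',r')\ge\frac{s'}s\bigl(F(s,r)-F(s,r')\bigr)-O(1).$$

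*(iv) The outputs can be coupled, by a kernel not depending on the input distribution, so that $I(\mathsf X;\mathsf Y(s',r')\mid\mathsf Y(s,r))=O(1)$.*

*Proof:* See Appendix C.

The errors do not grow with $s-s'$ or $r-r'$. This is what gives an absolute constant in the next result.

**Theorem 1.** *Let $\Lambda$ be a line, in either model.*

*(a) For every input distribution there is a profile $\phi$ such that*
$$I(\mathsf X;\mathsf Y(\tau))=\phi(c(\tau))+O(1)\qquad\text{for all }\tau\in\Lambda\cup\{(0,0)\}.$$

*(b) There is a Markov chain $(\mathsf L_\theta)_{\theta\in\mathcal S}$, in order of decreasing $\theta$, such that $\mathsf L_0=\mathsf X$ is a uniform input and*
$$I(\mathsf X;\mathsf Y(\tau)\mid\mathsf L_\theta)=\min\{\theta,c(\tau)\}+O(1)\qquad\text{for all }\theta,\tau.$$

*Proof:* See Appendix D.

Averages of profiles are profiles, so (a) also holds for conditional mutual information. By (b), with $\theta$ chosen at random, every profile occurs in this way. The theorem therefore describes all functions $\tau\mapsto I(\mathsf X;\mathsf Y(\tau)\mid\mathsf U)$ on $\Lambda$, up to a constant.

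**Corollary 1.** *Every random $l\times w$ matrix $\mathsf X$ independent of the noise satisfies (1). In particular,*
$$I(\mathsf X;\mathsf X+\mathsf Z_t)\ge\frac{(l-t)(w-t)}{lw}\,H(\mathsf X)-O(1).$$

## IV. The Capacity Region of Collinear LOBCs

### A. Two Arbitrary Receivers

We first pass from one channel use to $n$. Let $(\mathsf M,\mathsf X^n)$ be arbitrary. For a profile $A$, choose a random type on $\Lambda\cup\{(0,0)\}$ having that profile. Let $\mathsf Y_A^n$ be the informed output and put
$$J(A)=\tfrac1nI(\mathsf X^n;\mathsf Y_A^n\mid\mathsf M).$$

**Lemma 3.** *For profiles $A,A'$ and $0\le\lambda\le1$:*

*(a) $J(A)\le J(A')+\max_{\mathcal S}(A-A')+O(1)$. In particular, the choice of random type affects $J(A)$ only by $O(1)$.*

*(b) If $A'-A$ is nondecreasing, then*
$$(1-\lambda)J(A)+\lambda J(A')\le J\bigl((1-\lambda)A+\lambda A'\bigr)+O(1).$$

*Proof:* See Appendix E.

For a measure $\mu$ on $\mathcal S$ write $A(\mu)=\sum_\theta\mu(\theta)A(\theta)$. Let $R_0$ be the rate of the common message.

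**Theorem 2.** *Consider a collinear LOBC with two receivers and arbitrary type distributions. Let $\mathcal R$ be the polytope of nonnegative triples satisfying*
$$\begin{aligned}
R_0+R_1&\le C_1-A_1(\mu_2),\\
R_0+R_2&\le C_2-A_2(\mu_1),\\
R_0+R_1+R_2&\le C_1-A_1(\mu_2)+A_2(\mu_2),\\
R_0+R_1+R_2&\le C_2-A_2(\mu_1)+A_1(\mu_1)
\end{aligned}\tag{2}$$
*for some nonnegative measures $\mu_1,\mu_2$ with $\mu_1(\mathcal S)+\mu_2(\mathcal S)=1$. Then the capacity region is within $O(1+\nu)$ bits of $\mathcal R$.*

*Proof:* See Appendix F.

**Remark 1.** The scheme behind (2) is the randomized time division of Hajek and Pursley [19]. In a fraction $\mu_k(\theta)$ of the channel uses, a layer decoded by both receivers specifies a list of about $2^\theta$ inputs, and the choice from that list is private to receiver $k$. The converse compares the code on additional channels, in the spirit of channel enhancement [12] and auxiliary receivers [20].

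**Remark 2.** After division by $lw\log q$, the gap vanishes as soon as one of $q,l,w$ tends to infinity. Theorem 2 is therefore exact in the large-field, long-packet and large-generation limits.

### B. Any Number of Ordered Receivers

**Theorem 3.** *Consider a collinear LOBC with private messages whose types $\mathsf T_1,\dots,\mathsf T_K$ are stochastically decreasing. Let $\mathcal R_K$ consist of the nonnegative vectors dominated by convex combinations of the vectors*
$$\bigl(A_k(\theta_k)-A_k(\theta_{k-1})\bigr)_{k=1}^K,\qquad 0=\theta_0\le\theta_1\le\dots\le\theta_K,\quad\theta_k\in\mathcal S.\tag{3}$$
*Then the capacity region is within $O(K+\nu)$ bits of $\mathcal R_K$.*

*Proof:* See Appendix G.

**Corollary 2.** *For an additive LOBC with fixed noise ranks $t_1\le\dots\le t_K<\min\{l,w\}$, the private-message capacity region is within $O(K)$ bits of the time-sharing simplex*
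$$\sum_{k=1}^K\frac{R_k}{(l-t_k)(w-t_k)\log q}\le1.$$

Indeed, here $\nu=0$, and $A_k(\theta)/C_k=\min\{\theta/C_k,1\}$ is nondecreasing in $k$. Hence $\sum_kR_k/C_k\le1$ for every vector (3). The vertices of the simplex are among these vectors.

Thus, for fixed ranks, any curvature of the kind suggested in [7] is confined to a number of bits that does not depend on the field or the dimensions.

### C. Examples

**Example 1** (time sharing fails). Let $l=w$ be even and measure rates in units of $l^2\log q$. Each receiver has noise rank $0$ with probability $1/4$. Otherwise the rank is $l/2$ at receiver 1 and $l$ at receiver 2. Then $C_1=7/16$ and $C_2=1/4$. Taking $\theta_1=1/4$ and $\theta_2=1$ in (3) gives $(R_1,R_2)=(1/4,3/16)$, for which $R_1/C_1+R_2/C_2=37/28$.

**Example 2** (superposition coding fails). Let $l=w=3d$ and use units of $d^2\log q$. Receiver 1 has noise rank $2d$ or $0$, with probabilities $7/8$ and $1/8$. Receiver 2 has rank $3d$ or $d$, each with probability $1/2$. Then $C_1=C_2=2$, so a scheme in which one receiver decodes all messages has asymptotic sum rate at most $2$.

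The function $A_1-A_2$ has maximum $1/2$ at $\theta=1$ and minimum $-5/8$ at $\theta=4$. The largest sum rate in (2) is therefore $41/18$, attained with $\mu_1(1)=5/9$ and $\mu_2(4)=4/9$.

**Example 3** (the hypothesis on the types is needed). In the matrix model with $l=w$, take the incomparable types $(1,l)$ and $(l,1)$. Both have weight $l\log q$, so (2) would predict $R_1+R_2\le l\log q$. The receivers see $(u,uM)$ and $(v,Mv)$ for random nonzero vectors $u,v$. Send
$$M=\begin{pmatrix}0&a\\ b&0\end{pmatrix},$$
with a row $a$ and a column $b$ of length $l-1$. Receiver 1 recovers $a$ when $u_1\ne0$, and receiver 2 recovers $b$ when $v_1\neq0$. Thus $R_1=R_2=(1-1/q)(l-1)\log q$ is achievable. This is a form of blind interference alignment [21].

## V. Conclusion

Along any line of types, mutual information is concave in capacity up to an absolute constant. This determines the capacity region of every two-receiver additive LOBC, and of every ordered $K$-receiver one, up to the stated gaps. We have not optimized the constants or determined the exact regions. The following problems remain.

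- Find the region for types that do not lie on a line, beginning with Example 3.
- Extend Theorem 2 to three or more unordered receivers.
- Replace the random lists by codes with efficient encoding and decoding.

## VI. Appendix

### A. Counting and Symmetry

Since $\prod_{i\ge1}(1-q^{-i})>1/4$, a uniform square matrix is invertible with probability greater than $1/4$, and $q^{k(d-k)}\le\binom dk_q<4q^{k(d-k)}$.

**(A1)** *In a $d$-dimensional space, at least $1/16$ of the $k$-dimensional subspaces are transversal to two given subspaces.*

Shrink or enlarge the given subspaces to $\Omega_1,\Omega_2$ of dimension $d-k$. It suffices to count their common complements. The $q^{k(d-k)}$ complements of $\Omega_1$ are the kernels of the projections onto $\Omega_1$. Such a kernel complements $\Omega_2$ exactly when the induced map $\Omega_2/(\Omega_1\cap\Omega_2)\to\Omega_1/(\Omega_1\cap\Omega_2)$ is invertible. For a uniform projection this map is uniform.

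**(A2)** *If $N\subseteq Y$ are admissible, then admissibility of an intermediate subspace $W$ is one transversality condition on $W/N$ in $Y/N$.*

If $Y\cap\Omega=0$ or $N+\Omega=V$, every $W$ is admissible. Otherwise $N\cap\Omega=0$ and $Y+\Omega=V$, and the condition is transversality to $(N+(Y\cap\Omega))/N$.

**(A3)** *The stabilizer of $\Omega$ in $GL(V)$ is transitive on admissible subspaces of each dimension, and on admissible pairs $(X,Y)$ of each type.*

Pairs of subspaces are classified by their dimensions and that of their intersection. This leaves only the claim about pairs in the matrix model. Fix $X$, so that $V=X\oplus\Omega$. If $Y\cap\Omega=0$, then $Y$ is the graph of a map from a subspace of $X$ to $\Omega$. The type fixes the dimensions of its domain and kernel, so $GL(X)\times GL(\Omega)$ acts transitively. The other case follows by taking annihilators.

Taking annihilators also turns each model into the same model with $(l,s)$ and $(w,r)$ interchanged. This gives the transposed statements of Lemma 2.

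**(A4)** *For a fixed input $X$, at least $1/16$ of the subspaces of type $\tau$ are admissible. Among the admissible subspaces of their dimension, those of type $\tau$ form a fraction $p_\tau$ with $-\log p_\tau=c(\tau)+O(1)$.*

The first claim is trivial in the subspace model. In the matrix model, double counting identifies the first fraction with the fraction of complements of $X$ that are transversal to a fixed $Y$ of type $\tau$. Now apply (A1). For the second claim, there are $\binom ls_q\binom wr_q q^{(l-s)(w-r)}$ subspaces of type $(s,r)$ among $\binom m{s+w-r}_q$. The ratio is $q^{-sr}$ up to constant factors, and admissibility changes each count by a factor of at most $16$.

By (A3) the LOC of type $\tau$ is symmetric, with capacity $-\log p_\tau$. Moreover, each output is compatible with a fraction $p_\tau$ of the inputs.

### B. Proof of Lemma 1

We may condition on $\mathsf S$ and on $\mathsf N=N$, and average afterwards. If $\mathsf Y\cap\Omega=0$, which depends only on $\dim\mathsf Y$, put $\pi=0$ and $b=0$. Otherwise let $\pi:V/N\to V/(N+\Omega)$ be the quotient map and let $b$ be the dimension of its target. In both cases $\pi$ has rank $b$ on $\mathsf Y/N$. An intermediate subspace $W$ with $\dim W/N=k$ is admissible exactly when $\pi$ has rank $\min\{k,b\}$ on $W/N$.

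Choose a uniform ordered basis $\mathsf v_1,\dots,\mathsf v_d$ of $\mathsf Y/N$, subject to $\pi\mathsf v_1,\dots,\pi\mathsf v_b$ being linearly independent. The span of the first $k$ vectors is distributed as $\mathsf Y^{(k)}/N$. Given that span, these vectors are independent of $\mathsf Y$. Hence
$$I(\mathsf Y;\mathsf Y^{(k)})=\sum_{i\le k}I(\mathsf Y;\mathsf v_i\mid\mathsf v_{<i}).$$

Given $\mathsf v_{<i}$, the image $\pi\mathsf v_i$ is independent of $\mathsf Y$. Given also this image and $\mathsf Y$, the vector $\mathsf v_i$ is uniform on $q^{d-b}$ vectors if $i\le b$, and on $q^{d-b}-q^{i-1-b}$ vectors if $i>b$. With $h_i=H(\mathsf v_i\mid\mathsf v_{<i},\pi\mathsf v_i)$ we obtain
$$I(\mathsf Y;\mathsf v_i\mid\mathsf v_{<i})=h_i-(d-b)\log q+\varepsilon_i,\qquad0\le\varepsilon_i\le-\log(1-q^{i-1-d}).$$
As $\sum_i\varepsilon_i<2$, it remains to prove $h_{i+1}\le h_i$ for $1\le i<d$.

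If $i\ne b$, exchanging $\mathsf v_i$ and $\mathsf v_{i+1}$ preserves the distribution. Dropping $\mathsf v_i$ from the conditioning gives the claim.

If $i=b$, let $\mathsf v'$ be the unique vector of $\mathsf v_{b+1}+\langle\mathsf v_1,\dots,\mathsf v_b\rangle$ with $\pi\mathsf v'=\pi\mathsf v_b$. Given $(\mathsf Y,\mathsf v_{\le b})$, it is uniform on the $\pi$-fibre of $\mathsf v_b$ in $\mathsf Y/N$, with $\mathsf v_b$ removed. Since $\mathsf v_b$ is itself uniform on its fibre, $(\mathsf v_{<b},\mathsf v')$ has the distribution of $(\mathsf v_{<b},\mathsf v_b)$. Also $\mathsf v'-\mathsf v_{b+1}$ is determined by $(\mathsf v_{\le b},\pi\mathsf v_{b+1})$. Therefore
$$h_{b+1}=H(\mathsf v'\mid\mathsf v_{\le b},\pi\mathsf v_{b+1})\le H(\mathsf v'\mid\mathsf v_{<b},\pi\mathsf v')=h_b.\qquad\blacksquare$$

### C. Proof of Lemma 2

*The coupling.* Given $\mathsf X$, draw five subspaces in the order shown. Each is uniform among the admissible subspaces with the stated type and inclusions. The last column is what the type requires, apart from the dimension.

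| Subspace | Type | Inclusions | Requirement |
|---|---|---|---|
| $\mathsf Y$ | $(s,r)$ | none | $\dim(\mathsf X\cap\mathsf Y)=s$ |
| $\mathsf N$ | $(0,r)$ | $\mathsf N\subseteq\mathsf Y$ | $\mathsf N$ transversal to $\mathsf X\cap\mathsf Y$ in $\mathsf Y$ |
| $\mathsf B$ | $(s,r')$ | $\mathsf Y\subseteq\mathsf B$ | $\mathsf B/\mathsf Y$ transversal to $(\mathsf X+\mathsf Y)/\mathsf Y$ |
| $\mathsf Y'$ | $(s',r)$ | $\mathsf N\subseteq\mathsf Y'\subseteq\mathsf Y$ | none |
| $\mathsf B'$ | $(s',r')$ | $\mathsf Y'\subseteq\mathsf B'\subseteq\mathsf B$ | $\mathsf B'/\mathsf Y'$ transversal to $\mathsf Y/\mathsf Y'$ in $\mathsf B/\mathsf Y'$ |

Call the joint law $P$. The procedure is invariant under the stabilizer of $\mathsf X$ and $\Omega$. By (A3), each subspace is therefore the output of the LOC of its type.

Let $P^*$ be the law obtained from the same input distribution when admissibility is ignored in all five steps. By (A1), (A2) and (A4), each step of $P$ keeps at least $1/16$ of the choices. Thus $D(P\|P^*)\le20$. By the chain rule, every conditional divergence between $P$ and $P^*$ is also at most $20$.

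Under $P^*$ and given $\mathsf X$, any chain among the five subspaces is uniform on all chains with the same types. Indeed, the stabilizer of $\mathsf X$ in $GL(V)$ preserves $P^*$. It is transitive on such chains, as one sees by choosing bases adapted to their intersections with $\mathsf X$ and their images in $V/\mathsf X$.

We claim that under $P$ each of the following is $O(1)$:
$$\begin{gathered}
I(\mathsf X;\mathsf N),\quad I(\mathsf X;\mathsf N|\mathsf Y'),\quad I(\mathsf X;\mathsf N|\mathsf B),\quad I(\mathsf X;\mathsf N|\mathsf Y',\mathsf B',\mathsf B),\\
I(\mathsf X;\mathsf Y'|\mathsf Y),\quad I(\mathsf X;\mathsf B'|\mathsf B),\quad I(\mathsf X;\mathsf B'|\mathsf Y'),\quad I(\mathsf Y';\mathsf B|\mathsf X,\mathsf B').
\end{gathered}\tag{4}$$

The first seven have the form $I(\mathsf X;\mathsf W|\mathsf S)$, where $\mathsf W$ is an end of a chain and $\mathsf S$ is the rest. Let $Q_{\mathsf W|\mathsf S}$ be uniform on all subspaces with the required dimension and inclusion. In each case the type of $\mathsf W$ imposes one transversality condition, so $P^*_{\mathsf W|\mathsf X\mathsf S}\le16\,Q_{\mathsf W|\mathsf S}$. Hence
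$$I(\mathsf X;\mathsf W|\mathsf S)\le\mathbb E_P\log\frac{P(\mathsf W|\mathsf X,\mathsf S)}{Q(\mathsf W|\mathsf S)}\le20+4.\tag{5}$$
The last quantity in (4) is at most $20$, because $\mathsf Y'$ and $\mathsf B$ are conditionally independent given $(\mathsf X,\mathsf B')$ under $P^*$.

*(i)* Take $s=l$, so that $\mathsf Y=\mathsf X+\mathsf N$. The law of $(\mathsf X,\mathsf N,\mathsf Y)$ does not depend on $s'$. By (4),
$$F(s',r)=I(\mathsf X;\mathsf Y'|\mathsf N)+O(1)=I(\mathsf Y;\mathsf Y'|\mathsf N)+O(1).$$
Now apply Lemma 1.

*(ii)* By (4), $F(s,r)-F(s',r)=I(\mathsf X;\mathsf Y|\mathsf Y')+O(1)$, which gives the lower bound. Under $P^*$ and given $(\mathsf X,\mathsf Y')$, the space $\mathsf Y/\mathsf Y'$ is a uniform $(s-s')$-dimensional subspace of $(\mathsf X+\mathsf Y')/\mathsf Y'$. The latter has codimension $r$ in $V/\mathsf Y'$, so it contains at least a fraction $q^{-(s-s')r}/4$ of all subspaces of that dimension. The argument of (5) gives the upper bound.

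*(iii)* We have $\mathsf Y=\mathsf N+(\mathsf X\cap\mathsf B)$, and $\mathsf Y'$ is drawn using only $\mathsf N$ and $\mathsf Y$. Lemma 1 with $\mathsf S=\mathsf B$ therefore gives
$$I(\mathsf X;\mathsf Y'|\mathsf N,\mathsf B)\ge\frac{s'}sI(\mathsf X;\mathsf Y|\mathsf N,\mathsf B)-2.$$
We estimate both sides using (4). On the right,
$$I(\mathsf X;\mathsf Y|\mathsf N,\mathsf B)\ge I(\mathsf X;\mathsf Y)-I(\mathsf X;\mathsf N,\mathsf B)=F(s,r)-F(s,r')-O(1).$$
On the left,
$$\begin{aligned}
I(\mathsf X;\mathsf Y'|\mathsf N,\mathsf B)&\le I(\mathsf X;\mathsf B',\mathsf Y',\mathsf N|\mathsf B)\\
&=I(\mathsf X;\mathsf Y'|\mathsf B,\mathsf B')+O(1)\\
&\le I(\mathsf X;\mathsf Y'|\mathsf B')+I(\mathsf B;\mathsf Y'|\mathsf X,\mathsf B')+O(1)\\
&=F(s',r)-F(s',r')+O(1).
\end{aligned}$$

*(iv)* If $\mathsf W_1,\dots,\mathsf W_j$ form a Markov chain given $\mathsf X$, the chain rule yields
$$I(\mathsf X;\mathsf W_2,\dots,\mathsf W_j|\mathsf W_1)\le\sum_{i<j}I(\mathsf X;\mathsf W_{i+1}|\mathsf W_i).\tag{6}$$
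Redraw $\mathsf B'$ from its conditional law given $(\mathsf X,\mathsf Y')$, and apply (6) and (4) to $\mathsf Y,\mathsf Y',\mathsf B'$. $\blacksquare$

### D. Proof of Theorem 1

*(a)* Take types $\tau_0>\tau_1>\tau_2$ in $\Lambda\cup\{(0,0)\}$ with distinct weights, and write $\tau_i=(s_i,r_i)$. Put $D=s_0r_0-s_1r_1$ and $D'=s_1r_1-s_2r_2$. We first show that
$$D'\bigl(F(\tau_0)-F(\tau_1)\bigr)\le D\bigl(F(\tau_1)-F(\tau_2)\bigr)+O(D+D').\tag{7}$$

If $s_2r_2=0$, then $F(\tau_2)=O(1)$. Lemma 2(i), used in each coordinate, gives $F(\tau_1)\ge\frac{s_1r_1}{s_0r_0}F(\tau_0)-O(1)$, and (7) follows. If $\Lambda$ is parallel to an axis, (7) follows directly from Lemma 2(i). In the remaining case, $(a,b)=\tau_0-\tau_1$ and $(a',b')=\tau_1-\tau_2$ are positive and proportional.

Define $\Delta(r)=F(s_0,r)-F(s_1,r)$ and $\Delta'(r)=F(s_1,r)-F(s_2,r)$. For $r'\le r$, Lemma 2(i) and the transpose of Lemma 2(iii) give
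$$a'\Delta(r)\le a\Delta'(r)+O(a+a'),\qquad r'\Delta'(r)\le r\Delta'(r')+O(r).$$
Consequently,
$$(a'r')\,\Delta(r)\le(ar)\,\Delta'(r')+O(ar+a'r').\tag{8}$$
Here $ar$ and $a'r'$ are the increments of the product of the coordinates along the two steps being compared. We call these increments *areas*.

There are two paths from $\tau_1$ to $\tau_0$ consisting of one $s$-step and one $r$-step. Their pairs of areas are $(ar_0,bs_1)$ and $(ar_1,bs_0)$, each with sum $D$. The two paths from $\tau_2$ to $\tau_1$ have areas $(a'r_1,b's_2)$ and $(a'r_2,b's_1)$, each with sum $D'$. In both cases, the shares of the $s$-step on the two paths lie on opposite sides of
$$\beta=\frac{ar_1}{ar_1+bs_1}=\frac{a'r_1}{a'r_1+b's_1}\in(0,1).$$
The equality of these two fractions is where collinearity is used.

Choose the upper and lower paths independently at random so that their $s$-steps have mean areas $\beta D$ and $\beta D'$. These steps occur at $\mathsf r\in\{r_0,r_1\}$ and $\mathsf r'\in\{r_1,r_2\}$, so $\mathsf r'\le\mathsf r$. Averaging (8) and dividing by $\beta$ gives
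$$D'\,\mathbb E\Delta(\mathsf r)\le D\,\mathbb E\Delta'(\mathsf r')+O(D+D').$$
The $r$-steps of the same paths have mean areas $(1-\beta)D$ and $(1-\beta)D'$, and they satisfy the transposed inequality. Adding the two proves (7).

Now regard $F$ as a function on $\mathcal S$, with $F(0)=0$. Let $\bar F$ be its least concave majorant on $[0,\max\mathcal S]$. By (7), $\bar F=F+O(1)$ on $\mathcal S$. Put
$$g(\theta)=\max_{\theta'}\bigl[\bar F(\theta')-\max\{\theta'-\theta,0\}\bigr].$$
This function is concave, nondecreasing, $1$-Lipschitz and at least $\bar F$. For $\theta\in\mathcal S$ the maximum is attained in $\mathcal S$, so Lemma 2(ii) and its transpose give $g(\theta)\le F(\theta)+O(1)$. The restriction of $g-g(0)$ to $\mathcal S$ is the required profile.

*(b)* For the largest $\theta$, let $\mathsf L_\theta$ be a list of $2^{\lceil\theta\rceil}$ independent uniform inputs. For each smaller $\theta$ in turn, cut the preceding list into blocks of length $M=2^{\lceil\theta\rceil}$ and select one uniformly. Then $\mathsf L_\theta$ consists of $M$ independent uniform inputs, and $\mathsf X=\mathsf L_0$ is a uniformly chosen entry of it.

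Let $\mathsf H$ count the entries of $\mathsf L_\theta$ that are compatible with $\mathsf Y(\tau)$. Since $\mathbb E\mathsf H=1+(M-1)p_\tau$, Jensen's inequality gives
$$I(\mathsf X;\mathsf Y(\tau)|\mathsf L_\theta)=\mathbb E\log\frac M{\mathsf H}\ge\min\{\log M,-\log p_\tau\}-1.$$
The minimum is also an upper bound. Now use (A4). $\blacksquare$

### E. Proof of Lemma 3

*(a)* Change the channel in one coordinate $i$ at a time, and let $\mathsf S$ consist of $\mathsf M$ and the other outputs. Only the term $I(\mathsf X_i;\mathsf Y_i|\mathsf S)$ of the total information changes. Theorem 1(a), applied to the conditional laws of $\mathsf X_i$ given $\mathsf S$, yields a profile $\theta\mapsto\mathbb E\min\{\theta,\Theta\}$. The term therefore equals $\mathbb EA(\Theta)+O(1)$ before the change and $\mathbb EA'(\Theta)+O(1)$ after it. Sum over $i$.

*(b)* Represent weight zero by the type $(0,0)$. The hypothesis says that the two random types are stochastically ordered, so we can couple them monotonically. By Lemma 2(iv), the informed outputs $\mathsf Y$ of $A$ and $\mathsf Y'$ of $A'$ can then be coupled so that
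$$I(\mathsf X;\mathsf Y|\mathsf Y')=O(1)\quad\text{for every input distribution.}\tag{9}$$
Use this coupling independently in each coordinate. We suppress the conditioning on $\mathsf M$.

For $S\subseteq\{1,\dots,n\}$,
$$I(\mathsf X^n;\mathsf Y^n,\mathsf Y'_S)\ge I(\mathsf X^n;\mathsf Y^n)+\sum_{i\in S}I(\mathsf X^n;\mathsf Y'_i\mid\mathsf Y^n,\mathsf Y'_{<i}),$$
because the $\mathsf Y_i'$ are independent given $(\mathsf X^n,\mathsf Y^n)$. Include each index in $S$ independently with probability $\lambda$. The mean of the right side is at least $n[(1-\lambda)J(A)+\lambda J(A')]$.

On the left, delete the outputs $\mathsf Y_i$, $i\in S$, one at a time. Each deletion costs $O(1)$, by (9) applied to the conditional law of $\mathsf X_i$ given the outputs in the other coordinates. The remaining information has mean $nJ((1-\lambda)A+\lambda A')$. $\blacksquare$

### F. Proof of Theorem 2

Suppose that upper bounds on sums of rates have nonnegative right sides and hold up to an error $\kappa$. Then they hold exactly after each $R_k$ is replaced by $\max\{R_k-\kappa,0\}$. It therefore suffices to match the right sides of (2) up to the claimed gap.

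*Achievability.* We use the following case of Marton's bound [8, Th. 8.4]. Let $\mathsf U_1,\mathsf U_2$ be independent given $\mathsf U_0$, and let $\mathsf X$ be a function of the three. Then the capacity region contains all nonnegative triples such that, for $\{i,j\}=\{1,2\}$,
$$R_0+R_i\le I(\mathsf U_0,\mathsf U_i;\mathsf Y_i),\qquad R_0+R_1+R_2\le I(\mathsf U_0,\mathsf U_i;\mathsf Y_i)+I(\mathsf U_j;\mathsf Y_j|\mathsf U_0).$$

Draw $(\mathsf Q,\Theta)=(k,\theta)$ with probability $\mu_k(\theta)$, independently of the lists of Theorem 1(b). Put $\mathsf U_0=(\mathsf Q,\Theta,\mathsf L_\Theta)$. Let $\mathsf U_k=\mathsf X$ if $\mathsf Q=k$, and let $\mathsf U_k$ be constant otherwise. For informed receivers,
$$\begin{aligned}
I(\mathsf U_0,\mathsf U_i;\mathsf Y_i)&=I(\mathsf X;\mathsf Y_i)-I(\mathsf X;\mathsf Y_i|\mathsf U_0,\mathsf U_i)=C_i-A_i(\mu_j)+O(1),\\
I(\mathsf U_j;\mathsf Y_j|\mathsf U_0)&=A_j(\mu_j)+O(1).
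\end{aligned}$$
For uninformed receivers each term decreases by at most $\nu$.

*Converse.* We may assume that the receivers are informed. Take a reliable code with independent uniform messages $\mathsf M_0,\mathsf M_1,\mathsf M_2$. Let $J_0$ be the functional of Lemma 3 for $\mathsf M=\mathsf M_0$, and $J_i$ the functional for $\mathsf M=(\mathsf M_0,\mathsf M_i)$. For large $n$, Fano's inequality gives
$$R_0+R_i\le C_i-J_i(A_i)+O(1),\qquad R_i\le J_0(A_i)-J_i(A_i)+O(1).\tag{10}$$
By independence, $I(\mathsf M_1;\mathsf Y_A^n|\mathsf M_0)\le I(\mathsf M_1;\mathsf Y_A^n|\mathsf M_0,\mathsf M_2)$. Hence
$$J_0(A)\le J_1(A)+J_2(A)\quad\text{for every profile }A.\tag{11}$$

Fix $\lambda_1,\lambda_2>0$ with sum $1$, and $\rho_1,\rho_2\ge1$. Define
$$G=\lambda_1A_1+\lambda_2A_2,\qquad\gamma=\max_{i\in\{1,2\}}\ \max_{\mathcal S}\,(G-\rho_iA_i).$$
The main step is to prove
$$\sum_i\lambda_iJ_0(A_i)\le\gamma+\sum_i\rho_iJ_i(A_i)+O(\rho_1+\rho_2).\tag{12}$$

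We erase the outputs of smallest weight, using the same threshold at both receivers. Write $\mathsf c_i=c(\mathsf T_i)$. Since $0\le\gamma\le\lambda_1C_1+\lambda_2C_2$, there are $\theta_*\in\mathcal S$ and $e:\mathcal S\to[0,1]$, equal to $1$ below $\theta_*$ and to $0$ above it, such that
$$\lambda_1x_1+\lambda_2x_2=\gamma,\qquad\text{where }x_i=\mathbb E[\mathsf c_i\,e(\mathsf c_i)].$$
Put
$$A_i^-(\theta)=\mathbb E\bigl[(1-e(\mathsf c_i))\min\{\theta,\mathsf c_i\}\bigr],\qquad G^-=\lambda_1A_1^-+\lambda_2A_2^-.$$
Both $A_i^-$ and $A_i-A_i^-$ are profiles, and the latter has maximum $x_i$.

For $\theta\ge\theta_*$ we have $G^-=G-\gamma\le\rho_iA_i$. On $[0,\theta_*]$ the function $G^-$ is linear and $\rho_iA_i$ is concave. Therefore
$$G^-\le\rho_iA_i\quad\text{on all of }\mathcal S,\qquad i=1,2.\tag{13}$$

By Lemma 3(a) and (11),
$$\sum_i\lambda_iJ_0(A_i)\le\gamma+\sum_i\lambda_iJ_1(A_i^-)+\sum_i\lambda_iJ_2(A_i^-)+O(1).\tag{14}$$
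To bound the terms containing $J_1$, define
$$A^+(\theta)=\min\Bigl\{\theta,\ A_1^-(\theta)+\frac{\rho_1A_1(\theta)-A_1^-(\theta)}{\lambda_2}\Bigr\}.$$
The function $\rho_1A_1-A_1^-$ is concave and nondecreasing, and $\theta-A_1^-(\theta)$ is nondecreasing. Thus $A^+$ is a profile and $A^+-A_1^-$ is nondecreasing. By (13), $A_2^-\le A^+$. By construction, $\bar A=\lambda_1A_1^-+\lambda_2A^+$ satisfies $\bar A\le\rho_1A_1$. Lemma 3 now gives
$$\begin{aligned}
\lambda_1J_1(A_1^-)+\lambda_2J_1(A_2^-)&\le\lambda_1J_1(A_1^-)+\lambda_2J_1(A^+)+O(1)\\
&\le J_1(\bar A)+O(1)\\
&\le\rho_1J_1(\bar A/\rho_1)+O(\rho_1)\\
&\le\rho_1J_1(A_1)+O(\rho_1).
\end{aligned}$$
The third line is Lemma 3(b) for the profiles $0$ and $\bar A$. The terms containing $J_2$ are bounded symmetrically, so (14) yields (12).

Finally, weight the four rows of (2) by $\rho_1-1,\ \rho_2-1,\ \lambda_2,\ \lambda_1$. By (10) and (12), the weighted sum of the left sides is at most
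$$\sum_i(\rho_i-\lambda_i)C_i+\gamma+O(\rho_1+\rho_2).$$
The weighted sum of the right sides is
$$\sum_i(\rho_i-\lambda_i)C_i+(G-\rho_1A_1)(\mu_2)+(G-\rho_2A_2)(\mu_1),$$
and its maximum over $(\mu_1,\mu_2)$ is $\sum_i(\rho_i-\lambda_i)C_i+\gamma$.

Divide by the total weight $\rho_1+\rho_2-1$. For every positive probability vector on the four rows, some $(\mu_1,\mu_2)$ then satisfies the averaged inequality up to $O(1)$. By continuity this holds for every probability vector. The minimax theorem gives a single pair $(\mu_1,\mu_2)$ satisfying all four rows up to $O(1)$. $\blacksquare$

### G. Proof of Theorem 3

We use two standard facts [8, Ch. 5] about Markov chains $\mathsf U_K\to\dots\to\mathsf U_0=\mathsf X$. Superposition coding achieves the rates
$$R_k\le\min_{j\le k}I(\mathsf U_{k-1};\mathsf Y_j|\mathsf U_k).$$
If the channel is degraded, with receiver 1 strongest, every achievable vector satisfies $R_k\le I(\mathsf U_{k-1};\mathsf Y_k|\mathsf U_k)$ for some such chain.

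*Achievability.* Take $\mathsf U_k=\mathsf L_{\theta_k}$. By Theorem 1(b),
$$I(\mathsf U_{k-1};\mathsf Y_j|\mathsf U_k)\ge A_j(\theta_k)-A_j(\theta_{k-1})-\nu-O(1).$$
For $j\le k$ the function $A_j-A_k$ is nondecreasing. Hence (3) is achieved up to $O(1+\nu)$, and time sharing gives the convex combinations.

*Converse.* Couple the informed outputs as a Markov chain given $\mathsf X$, using (9) for consecutive receivers. Give receiver $k$ all of $\mathsf Y_k,\dots,\mathsf Y_K$. The resulting channel is degraded. By (6), the additional outputs increase the information about the input by $O(K)$, for every input distribution.

Let $\phi_k$ be the profile that Theorem 1(a) assigns to $\tau\mapsto I(\mathsf X;\mathsf Y(\tau)|\mathsf U_k)$, with $\phi_0=0$. The converse for degraded channels gives
$$R_k\le\mathbb E\bigl[\phi_k(c(\mathsf T_k))-\phi_{k-1}(c(\mathsf T_k))\bigr]+O(K).\tag{15}$$
The difference $\phi_k-\phi_{k-1}$ at $c(\tau)$ equals $I(\mathsf U_{k-1};\mathsf Y(\tau)|\mathsf U_k)+O(1)$. By Lemma 2(iv), it decreases by at most $O(1)$ between any two points. We now make these differences exactly nondecreasing.

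Let $\psi,\phi$ be profiles, interpolated linearly, such that $d=\psi-\phi$ decreases by at most $\varepsilon$ between any two points. Put
$$d^*(\theta)=\max_{\theta'\le\theta}d(\theta'),\qquad\tilde\phi=\psi-d^*.$$
Then $\phi-\varepsilon\le\tilde\phi\le\phi$, and $\psi-\tilde\phi$ is nondecreasing. Every slope of $\tilde\phi$ is a slope of $\phi$ or of $\psi$. Where $d^*>d$, the function $\tilde\phi$ is locally $\psi$ minus a constant. Where $d^*=d$, it touches the concave function $\phi$ from below. In neither case can its slope increase, so $\tilde\phi$ restricts to a profile on $\mathcal S$.

Start with $\psi_K=\phi_K$ and apply this correction to $(\psi_k,\phi_{k-1})$ for $k=K,\dots,1$. We obtain profiles $\psi_k=\phi_k+O(K)$, with $\psi_0=0$ and all differences $\psi_k-\psi_{k-1}$ nondecreasing. Their representing random variables are stochastically ordered, so they can be coupled as $0=\Theta_0\le\Theta_1\le\dots\le\Theta_K$. Then (15) becomes
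$$R_k\le\mathbb E\bigl[A_k(\Theta_k)-A_k(\Theta_{k-1})\bigr]+O(K),$$
and these expectations form a convex combination of the vectors (3). $\blacksquare$
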